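\documentclass[runningheads]{llncs}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb}

\newcommand{\agents}{\mathcal{N}}
\newcommand{\items}{\mathcal{O}}
\newcommand{\tuple}[1]{\left\langle #1 \right\rangle}

\title{Almost Group Envy-free Allocations of\\ Additive Goods and Chores Need Not Exist}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Almost Group Envy-free Allocations Need Not Exist}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study fairness between equal-sized groups when $n$ agents with additive utilities divide indivisible goods and chores. Aziz and Rey introduced group envy-freeness up to one item (GEF1), gave algorithms for identical and for ternary symmetric utilities, and left its existence for general additive utilities open. We show that it can fail for every $n\geq 17$, even in the weak form where a group may object only if all its members gain strictly. No constant number of removed items restores existence: for the weak form, the least number that always suffices lies between $n/3-O(\sqrt n)$ and $\lfloor n/2\rfloor+1$. The lower bound holds even if the agents agree on which items are goods, and the upper bound is compatible with fractional Pareto-optimality. When there are only chores, we show that a fractionally Pareto-optimal GEF1 allocation always exists.
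\end{abstract}

\section{Introduction}

When indivisible items are divided, some envy is usually unavoidable. A standard response is to accept envy that disappears after one item is removed. Between two individuals with additive utilities this guarantee can always be given, whether the items are goods, chores or a mixture of the two \citep{ACIW22}.

Envy can also arise between groups. A group $S$ envies a group $T$ of the same size if the members of $S$ would benefit from exchanging their bundles for a suitable division of the items of $T$ \citep{BTD92}. For additive goods, \citet{CFSV19} showed that a relaxation by one good per member is still achievable. \citet{AR20} formulated such a relaxation for goods and chores, called \emph{group envy-freeness up to one item (GEF1)}. Their main theorems give algorithms for two restricted domains, identical utilities and ternary symmetric utilities. Their main open question is whether GEF1 allocations exist for general additive goods and chores.

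In this paper, we answer this question, and we determine up to a constant factor how many items have to be removed on the whole additive domain.

\paragraph{Contributions}
We consider GEF$k$, where each member of the envious group may remove $k$ items, and its weak form w-GEF$k$, where an objection counts only if every member gains strictly. The weak form excludes some degenerate objections caused by ties (Example~\ref{ex:ties}). All our results are for additive utilities.

Our main result is negative (Theorem~\ref{thm:lower}). For every $n\geq17$ there is an instance with $n$ agents and no w-GEF1 allocation. More generally, for $k\geq 1$ and $n\geq 3k+6\sqrt k+11$ there is an instance with no w-GEF$k$ allocation. In these instances each item is liked by everybody or disliked by everybody. No separate efficiency requirement is imposed.

We also prove two existence results. Every instance with only chores has a GEF1 allocation (Theorem~\ref{thm:chores}), and every instance has a w-GEF$(\lfloor n/2\rfloor+1)$ allocation (Theorem~\ref{thm:upper}). Both allocations can be chosen fractionally Pareto-optimal. These two results apply recent price techniques to groups.

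The number of removals needed to guarantee the weak form is therefore as follows.
\begin{center}
\setlength{\tabcolsep}{6pt}
\begin{tabular}{l|l|l}
Additive domain & Removals per agent & Reference\\ \hline
Goods & $1$ & \citet{CFSV19}\\
Chores & $1$ & Theorem~\ref{thm:chores}\\
Goods and chores & $\Theta(n)$ & Theorems~\ref{thm:upper} and~\ref{thm:lower}
\end{tabular}
\end{center}

The two longest proofs are sketched in the text and given in full in the appendix.

\section{Related Work}

Group envy-freeness is due to \citet{BTD92}, and \citet{Huss11} studied a weak version of it. Both works concern divisible resources. \citet{CFSV19} treated indivisible goods through local optima of the Nash social welfare, a method that does not extend to chores. The closest work to ours is that of \citet{AR20}, whose model and definition we use. We are not aware of a later result that decides their question.

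For envy between individuals, much has been learned from prices. \citet{BKV18} introduced price envy-freeness up to one item and obtained allocations of goods that are envy-free up to one item (EF1) and fractionally Pareto-optimal (fPO). \citet{Mah25} proved the same for chores by a fixed-point argument. For goods and chores together, EF1 and fPO are incompatible \citep{MS26}, but several relaxations of EF1 are compatible with fPO \citep{BV25,LLTZ26}. In particular, one may remove an item from each of the two bundles being compared. \citet{Shah27} proves a weighted version of this, building on earlier work of Cookson et al.\ and of Shah. He also obtains it at the level of prices when every item is strictly liked by all or strictly disliked by all. Our Lemma~\ref{lem:prices} is a variant of these price results.

The incompatibility found by \citet{MS26} does not decide the existence of GEF1 allocations, because GEF1 does not imply Pareto-optimality. It also disappears when two removals are allowed, whereas our obstruction survives linearly many. Our construction draws on the insight of \citet{BMSY17} that competitive division of a mixed manna loses its convex structure when utilities are forced to be negative.

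\section{Preliminaries}

An instance consists of a set $\agents$ of $n$ agents, a finite set $\items$ of items, and a utility $u_i(o)\in\mathbb R$ for each agent $i$ and item $o$. Utilities are additive: $u_i(B)=\sum_{o\in B}u_i(o)$. Item $o$ is a good for $i$ if $u_i(o)\geq0$ and a chore for $i$ if $u_i(o)\leq 0$.

We write $\Pi(O,S)$ for the set of partitions of $O\subseteq\items$ into possibly empty bundles indexed by $S\subseteq\agents$. An \emph{allocation} is an element $\pi$ of $\Pi(\items,\agents)$. We put $\pi_T=\bigcup_{j\in T}\pi_j$, and $\pi_i^+$ and $\pi_i^-$ denote the goods and the chores of $i$ in $\pi_i$. A vector \emph{Pareto-dominates} another if it is at least as large in every coordinate and larger in some. An allocation is \emph{fPO} if its utility vector is not Pareto-dominated by that of any fractional allocation.

Weights $w\in\mathbb R_{>0}^{\agents}$ define \emph{prices} $p(o)=\max_i w_iu_i(o)$, which we extend additively to bundles. A possibly fractional allocation is \emph{supported} by $w$ if each item $o$ is held only by agents $i$ with $w_iu_i(o)=p(o)$. Such an allocation maximizes the weighted sum of utilities, so it is fPO.

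\section{Fairness criteria for groups up to $k$ items}

A \emph{challenge} to an allocation $\pi$ is a triple $(S,T,\pi')$ with $S,T\subseteq\agents$, $|S|=|T|\geq1$ and $\pi'\in\Pi(\pi_T,S)$. The groups may overlap. A set $O_i$ is \emph{$k$-admissible} for $i\in S$ if $O_i\subseteq\pi_i^-\cup\pi_i'^+$ and $|O_i|\leq k$.

\begin{definition}[GEF$k$]
An allocation $\pi$ is GEF$k$ if for every challenge $(S,T,\pi')$ there are $k$-admissible sets $(O_i)_{i\in S}$ such that $\tuple{u_i(\pi'_i\setminus O_i)}_{i\in S}$ does not Pareto-dominate $\tuple{u_i(\pi_i\setminus O_i)}_{i\in S}$.
\end{definition}

For $k=1$ this is the definition of \citet{AR20}. Taken literally, it allows a group to be padded with agents who own nothing and receive nothing.

\begin{example}\label{ex:ties}
Four agents value each of two goods at $1$. If one agent has both goods, EF1 fails. Otherwise let $T$ be the two owners and $S$ the other two agents, and give both goods to one member of $S$. After a removal the utilities are $\tuple{1,0}$, which Pareto-dominates $\tuple{0,0}$.
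\end{example}

Existence statements involving goods, and the open question, must therefore be read with such ties excluded. The next definition excludes all ties.

\begin{definition}[Weak GEF$k$, w-GEF$k$]
A challenge $(S,T,\pi')$ \emph{$k$-blocks} $\pi$ if $u_i(\pi'_i\setminus O_i)>u_i(\pi_i\setminus O_i)$ for every $i\in S$ and every $k$-admissible $O_i$. An allocation is w-GEF$k$ if no challenge $k$-blocks it.
\end{definition}

GEF$k$ implies w-GEF$k$, which implies w-GEF$(k+1)$. An impossibility for w-GEF$k$ holds under any convention on ties.

\section{Existence of fair allocations through prices}

We proceed in two steps. We first find prices at which every bundle is within one item of a common threshold, and we then add up these bounds over a group.

\begin{lemma}\label{lem:prices}
Suppose that (a) no utility is positive, or (b) for some $\eta>0$ there are $n+1$ items that every agent values at $\eta$. Then there are an allocation $\pi$ supported by positive weights and a number $\tau$ such that, for every agent $i$,
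\begin{equation}\label{eq:threshold}
p(\pi_i\setminus A_i^+)\leq\tau\leq p(\pi_i\setminus A_i^-).
\end{equation}
Here $A_i^+\subseteq\pi_i$ is empty or a single item of positive price, and $A_i^-\subseteq\pi_i$ is empty or a single item of negative price.
\end{lemma}

This is essentially the price guarantee of \citet{Mah25} and \citet{Shah27}, and we claim no novelty for it. We include a proof because we need slightly different hypotheses.

\begin{proof}[sketch]
Sort the goods and the chores in each fractional bundle by price, in two separate lists. Rounding along these lists gives each agent an interval of thresholds for which \eqref{eq:threshold} will hold. Kakutani's theorem provides weights at which these intervals have a common point. See Appendix~\ref{app:prices}.\qed
\end{proof}

\begin{lemma}\label{lem:groups}
An allocation as in Lemma~\ref{lem:prices} is GEF$(\lfloor n/2\rfloor+1)$. If no price is positive, it is GEF1.
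\end{lemma}

\begin{proof}
Fix a challenge $(S,T,\pi')$ and let $A=\bigcup_{j\in T\setminus S}A_j^+$. For $i\in S\cap T$ take $O_i=A\cap\pi_i'^+$, and for $i\in S\setminus T$ take $O_i=(A\cap\pi_i'^+)\cup A_i^-$. The set $A$ is disjoint from $\pi_S$, and $A_i^-$ is disjoint from $\pi_T$ when $i\notin T$. Any item of $A$ left in $\pi'_i\setminus O_i$ has negative utility for $i$. Hence $w_iu_i(\pi'_i\setminus O_i)\leq p(\pi'_i\setminus A)$. By \eqref{eq:threshold} and $|T\setminus S|=|S\setminus T|$,
\[
\sum_{i\in S}w_iu_i(\pi'_i\setminus O_i)\leq p(\pi_T\setminus A)\leq p(\pi_{S\cap T})+|T\setminus S|\,\tau\leq\sum_{i\in S}w_iu_i(\pi_i\setminus O_i).
\]
The weights are positive, so there is no Pareto-domination. Finally, $|O_i|\leq|A|+1$ and $|A|\leq|T\setminus S|\leq\lfloor n/2\rfloor$, and $A$ is empty if no price is positive.\qed
\end{proof}

Case (a) of Lemma~\ref{lem:prices} and Lemma~\ref{lem:groups} settle the case of chores.

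\begin{theorem}\label{thm:chores}
Every additive instance with only chores has an allocation that is GEF1 and fPO.
\end{theorem}

For an arbitrary instance we create case (b) by adding negligible goods.

\begin{theorem}\label{thm:upper}
Every additive instance with $n$ agents has an allocation that is w-GEF$(\lfloor n/2\rfloor+1)$ and fPO.
\end{theorem}

\begin{proof}
Let $k=\lfloor n/2\rfloor+1$. Choose $\delta>0$ no larger than any positive difference $u_i(B)-u_i(B')$ with $B,B'\subseteq\items$. Add $n+1$ items that everybody values at $\eta$, where $0<\eta<\delta/(n+1)$. The two lemmas give a supported GEF$k$ allocation $\hat\pi$ of the enlarged instance. Its restriction $\pi$ to $\items$ is still supported, hence fPO.

Suppose that $(S,T,\pi')$ $k$-blocks $\pi$. Each of the defining inequalities then holds with margin at least $\delta$. Extend $\pi'$ by distributing the new items of $\hat\pi_T$ arbitrarily. Whichever admissible sets are removed, the new items reduce each margin by at most $(n+1)\eta<\delta$. So $\hat\pi$ is $k$-blocked, a contradiction.\qed
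\end{proof}

\section{Non-existence with goods and chores}\label{sec:lower}

We now show that Theorem~\ref{thm:upper} is optimal up to a constant factor. We first build an economy in which all resources but a few are divisible, and afterwards cut the divisible ones into small items.

Fix integers $k,s\geq1$ and $n\geq3(k+s+\lfloor k/s\rfloor)+8$. Put $r=k+s$ and $q=\lfloor(n-2)/3\rfloor$, so that
\begin{equation}\label{eq:q}
q\geq r+\lfloor r/s\rfloor+1\qquad\text{and}\qquad n-3q\in\{2,3,4\}.
\end{equation}
For a positive even integer $L$ define
\[
M=(r+1)2^L,\quad \gamma=\frac1{16(r+1)},\quad \lambda=1+\log_2\Bigl(1+\frac{8L}{\gamma}\Bigr),\quad C=q(\lambda+3).
\]
Since $C$ grows only logarithmically with $L$, we can fix $L$ so large that
\begin{equation}\label{eq:L}
2^{L/(2q)-8}-1\geq4q(L+6)\qquad\text{and}\qquad L\geq2(r+1)C.
\end{equation}

There are $q$ \emph{teams}. Team $t\in\{1,\dots,q\}$ consists of two \emph{workers} $a_t,b_t$ and one \emph{fan} $f_t$. The remaining $n-3q$ agents form the \emph{hub}. The resources are:
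\begin{itemize}
\item $r$ indivisible \emph{prizes};
\item $K=(r+\frac12)L$ units of a divisible chore $Y_0$;
\item for each team $t$, $2^L-2$ units of a divisible chore $Y_t$;
\item for each team $t$, one unit of each of the divisible goods $G_{t,0},\dots,G_{t,L-1}$. These goods form \emph{ladder $t$}, and $G_{t,\ell}$ is its \emph{level} $\ell$.
\end{itemize}
Utilities are linear, with the following values per unit, where $t'$ is any team other than $t$.
\begin{center}
\setlength{\tabcolsep}{6pt}
\begin{tabular}{l|cccccc}
 & $Y_0$ & $Y_t$ & $Y_{t'}$ & $G_{t,\ell}$ & $G_{t',\ell}$ & prize\\ \hline
hub agent & $-1$ & $-1$ & $-1$ & $1$ & $1$ & $0$\\
workers $a_t,b_t$ & $-M$ & $-1$ & $-M$ & $2^\ell$ & $0$ & $0$\\
fan $f_t$ & $-M$ & $-1$ & $-M$ & $0$ & $0$ & $2^L$
\end{tabular}
\end{center}

The \emph{net utility} of a bundle is its utility after $k$ of its prizes are deleted, or all of them if it has fewer. Let $x$ be a division of all the resources. Nonempty groups $S,T$ of equal size \emph{block} $x$ if the resources held by $T$ can be divided among $S$ so that each $i\in S$ has net utility greater than $u_i(x_i)$.

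\begin{lemma}\label{lem:blocked}
Every division of this economy is blocked.
\end{lemma}

\begin{proof}[sketch]
The hub needs ladder goods to make up for $Y_0$, and team $t$ needs ladder $t$ to make up for $Y_t$. A fan with a prize could do all of $Y_t$ and so release her whole ladder. However, $r$ prizes release only $r$ ladders, which is not enough for the hub. From this we deduce that in an unblocked division every hub agent has utility at most $-\gamma$.

The hub must not envy any pair of workers. The workers of each team therefore bear at least a $\gamma/(4L)$ fraction of the value that their ladder has lost to the hub. Values double from level to level. Hence, if the hub returns only $\lambda=O(\log L)$ units of a ladder, the workers can manage without their fan.

The group now takes over the bundles of all prize owners and gives the $r$ prizes to a single fan. Even after $k$ are deleted, she gains enough to do the chore of her team. If the team is well chosen, the ladder that she releases pays for the units returned to all other teams. See Appendix~\ref{app:blocked}.\qed
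\end{proof}

\begin{theorem}\label{thm:lower}
Let $k,s\geq1$ and $n\geq3(k+s+\lfloor k/s\rfloor)+8$ be integers. There is an additive instance with $n$ agents, in which each item has positive utility for all agents or negative utility for all agents, such that every allocation $\pi$ has a challenge $(S,T,\pi')$ with
\begin{equation}\label{eq:strong}
u_i(\pi'_i\setminus O')>u_i(\pi_i\setminus O)
\end{equation}
for all $i\in S$ and all $O,O'\subseteq\items$ of size at most $k$. In particular, no allocation is w-GEF$k$. For $k=1$ this applies to every $n\geq17$.
\end{theorem}

\begin{proof}
Let $I_D$ be the instance obtained by cutting each unit of each divisible resource into $D$ equal indivisible pieces. Suppose that every $I_D$ has an allocation $\pi^D$ with no challenge satisfying \eqref{eq:strong}. Describe $\pi^D$ by the amount of each resource held by each agent. Along a subsequence, the owners of the prizes are fixed and these amounts converge to a division $x$. By Lemma~\ref{lem:blocked}, some groups $S,T$ block $x$ through a redistribution $x'$.

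Distribute $\pi^D_T$ among $S$ as follows. Assign the prizes as in $x'$. Split the pieces of each divisible resource in the proportions used by $x'$, rounded to whole pieces, and split them arbitrarily if $T$ holds none of that resource in $x$. The resulting bundles converge to those of $x'$.

Each piece has absolute utility at most $M/D$. So, after any $k$ or fewer deletions, a new bundle is worth at least its net utility minus $kM/D$, and an old bundle is worth at most its utility plus $kM/D$. The blocking inequalities for $x$ are strict, so \eqref{eq:strong} holds for large $D$ in the subsequence. This is a contradiction.

Thus in some $I_D$ every allocation has a challenge satisfying \eqref{eq:strong}. Only finitely many strict inequalities are involved. They remain true when all zero utilities are replaced by a small enough positive number, which gives the required signs. For the last statement take $s=1$.\qed
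\end{proof}

Inequality \eqref{eq:strong} allows $k$ arbitrary removals from each of the two bundles independently. The impossibility therefore also covers variants of GEF1 in which an agent removes both a good and a chore.

With $s=\lceil\sqrt k\rceil$, Theorem~\ref{thm:lower} applies whenever $n\geq3k+6\sqrt k+11$. Combining this with Theorem~\ref{thm:upper} gives the order of the best possible relaxation.

\begin{corollary}
Let $\kappa(n)$ be the least $k$ such that every additive instance with $n$ agents has a w-GEF$k$ allocation. Then
\[
n/3-O(\sqrt n)\leq\kappa(n)\leq\lfloor n/2\rfloor+1.
\]
\end{corollary}

\section{Conclusions}

Under additive utilities, removing one item per agent is enough for weak group envy-freeness when there are only goods or only chores. When both are present, $\Theta(n)$ removals are necessary and sufficient in the worst case. In particular, the guarantees of \citet{AR20} cannot be extended to all additive utilities.

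Some quantitative questions remain. We do not know the leading constant of $\kappa(n)$, nor the least number of agents for which w-GEF1 can fail. That number is at most $17$. It is at least $3$, since two agents always have an EF1 and Pareto-optimal allocation \citep{ACIW22}, and such an allocation is GEF1. Our instances also use very many items and a wide range of utilities, so better guarantees may be possible when these are limited.

\begin{thebibliography}{99}

\bibitem[Aziz et~al.(2022)]{ACIW22}
H.~Aziz, I.~Caragiannis, A.~Igarashi and T.~Walsh. Fair allocation of indivisible goods and chores. \emph{Autonomous Agents and Multi-Agent Systems}, 36, 2022.

\bibitem[Aziz and Rey(2020)]{AR20}
H.~Aziz and S.~Rey. Almost group envy-free allocation of indivisible goods and chores. In \emph{IJCAI}, pages 39--45, 2020. arXiv:1907.09279.

\bibitem[Barman et~al.(2018)]{BKV18}
S.~Barman, S.~K. Krishnamurthy and R.~Vaish. Finding fair and efficient allocations. In \emph{EC}, 2018.

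\bibitem[Barman and Verma(2025)]{BV25}
S.~Barman and P.~Verma. Introspectively envy-free and efficient allocation of indivisible mixed manna. arXiv:2509.18673, 2025.

\bibitem[Berliant et~al.(1992)]{BTD92}
M.~Berliant, W.~Thomson and K.~Dunz. On the fair division of a heterogeneous commodity. \emph{Journal of Mathematical Economics}, 21, 1992.

\bibitem[Bogomolnaia et~al.(2017)]{BMSY17}
A.~Bogomolnaia, H.~Moulin, F.~Sandomirskiy and E.~Yanovskaya. Competitive division of a mixed manna. \emph{Econometrica}, 85, 2017.

\bibitem[Budish et~al.(2013)]{BCKM13}
E.~Budish, Y.-K. Che, F.~Kojima and P.~Milgrom. Designing random allocation mechanisms: theory and applications. \emph{American Economic Review}, 103, 2013.

\bibitem[Conitzer et~al.(2019)]{CFSV19}
V.~Conitzer, R.~Freeman, N.~Shah and J.~Wortman Vaughan. Group fairness for the allocation of indivisible goods. In \emph{AAAI}, 2019.

\bibitem[H\"usseinov(2011)]{Huss11}
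F.~H\"usseinov. A theory of a heterogeneous divisible commodity exchange economy. \emph{Journal of Mathematical Economics}, 47, 2011.

\bibitem[Lin et~al.(2026)]{LLTZ26}
Z.~Lin, S.~Liu, B.~Tao and S.~Zhou. Almost envy-freeness for additive mixed manna with entitlements: deterministic and randomized guarantees. arXiv:2609.02724, 2026.

\bibitem[Mackenzie and Suzuki(2026)]{MS26}
S.~Mackenzie and M.~Suzuki. When one good is not enough: EF1 and Pareto optimality are not compatible for submodular valuations. arXiv:2607.17811, 2026.

\bibitem[Mahara(2025)]{Mah25}
R.~Mahara. Existence of fair and efficient allocation of indivisible chores. arXiv:2507.09544, 2025.

\bibitem[Shah(2027)]{Shah27}
N.~Shah. Computing fair and efficient allocations of indivisible chores is PPAD-complete. arXiv:2612.40895, 2027.

\bibitem[Shmoys and Tardos(1993)]{ST93}
D.~B. Shmoys and \'E.~Tardos. An approximation algorithm for the generalized assignment problem. \emph{Mathematical Programming}, 62, 1993.

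\end{thebibliography}

\appendix

\section{Existence of fair allocations through prices}\label{app:prices}

We use the following rounding theorem \citep[Theorem~1]{BCKM13}. Given a real vector and two laminar families of sets of coordinates, there is an integer vector in which every coordinate, and the sum over every set in either family, is the floor or the ceiling of its original value. Rounding along sorted lists in this way goes back to \citet{ST93}.

\subsection{Proof of Lemma~\ref{lem:prices}}

The sign of $p(o)$ is the same for all positive weights. Give each item of price zero to an agent who values it at zero, and ignore these items from now on. Let $\items^+$ and $\items^-$ be the items of positive and of negative price. Every agent has negative utility for every item of $\items^-$.

Let $\beta=\sum_{i,o}|u_i(o)|$. Choose $0<\varepsilon<1/n$ such that $\varepsilon|u_i(o)|<|u_j(o)|/n$ for all agents $i,j$ and all $o\in\items^-$. In case (b) require also $\varepsilon\beta<\eta/n$. Let $\Delta$ be the set of weight vectors with sum $1$ and all entries at least $\varepsilon$, and let $X$ be the polytope of fractional allocations.

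For $w\in\Delta$, $x\in X$, an agent $i$, a sign $\sigma\in\{+,-\}$ and $y\geq0$, let $N_i^\sigma(y)$ be the sum of $x_{io}$ over the items $o\in\items^\sigma$ with $|p(o)|>y$. Define
\[
J_i^\sigma(w,x)=\left[\int_0^\beta\max\{\lceil N_i^\sigma(y)\rceil-1,0\}\,dy,\ \int_0^\beta\lfloor N_i^\sigma(y)\rfloor\,dy\right].
\]
This is a nonempty subinterval of $[0,\beta]$. At any given $(w,x)$, the quantity $N_i^\sigma(y)$ is continuous in $(w,x)$ for all but finitely many $y$. The ceiling is lower semicontinuous, the floor is upper semicontinuous, and the integrands are bounded. By Fatou's lemma, the left endpoint is lower semicontinuous and the right endpoint is upper semicontinuous. So $J_i^\sigma$ has a closed graph.

Map each $(w,x,\varphi)\in\Delta\times X\times[-\beta,\beta]^n$ to the set of all $(w',x',\varphi')$ such that
\begin{itemize}
\item $w'$ minimizes $\sum_iw'_i\varphi_i$ over $\Delta$;
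\item $x'\in X$ is supported by $w$;
\item $\varphi'_i\in J_i^+(w,x)-J_i^-(w,x)$ for every $i$.
\end{itemize}
This correspondence has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point $(w,x,\varphi)$.

We claim that all $\varphi_i$ are equal. Otherwise some agent $i$ has $\varphi_i>\min_j\varphi_j$, and then $w_i=\varepsilon$. Every agent $j$ of maximum weight has $w_j\geq1/n>\varepsilon$, so $\varphi_j<\varphi_i$. By the choice of $\varepsilon$, such an agent holds no part of $\items^-$, so $\varphi_j\in J_j^+(w,x)$.

In case (a), $\items^+$ is empty, and we obtain the contradiction $\varphi_j=0\geq\varphi_i$. In case (b), the $n+1$ items of value $\eta$ have price at least $\eta/n$ and are held by agents of maximum weight. One such agent $j$ holds more than one unit of them in total, so $\varphi_j\geq\eta/n$. But
\[
\varphi_i\leq\int_0^\beta N_i^+(y)\,dy=\sum_{o\in\items^+}x_{io}\,p(o)\leq\varepsilon\beta<\eta/n,
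\]
again a contradiction. Let $\tau$ be the common value, and write $\tau=\tau_i^+-\tau_i^-$ with $\tau_i^\sigma\in J_i^\sigma(w,x)$.

Now round $x$. The first laminar family has one set for each item, consisting of its $n$ coordinates. The second consists of the sets of coordinates summed in the quantities $N_i^\sigma(y)$. We obtain an allocation $\pi$ supported by $w$ in which the number $m_i^\sigma(y)$ of items $o\in\pi_i\cap\items^\sigma$ with $|p(o)|>y$ is the floor or the ceiling of $N_i^\sigma(y)$.

Let $A_i^\sigma$ consist of an item of largest absolute price in $\pi_i\cap\items^\sigma$, and be empty if there is none. Then
\begin{align*}
|p(\pi_i\cap\items^\sigma)|&=\int_0^\beta m_i^\sigma(y)\,dy\geq\tau_i^\sigma,\\
|p((\pi_i\cap\items^\sigma)\setminus A_i^\sigma)|&=\int_0^\beta\max\{m_i^\sigma(y)-1,0\}\,dy\leq\tau_i^\sigma.
\end{align*}
Subtracting the negative part of the bundle from the positive part gives both inequalities in \eqref{eq:threshold}.\qed

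\section{Non-existence with goods and chores}\label{app:blocked}

We begin with some facts about the economy of Section~\ref{sec:lower}. For a member of team $t$, call every chore other than $Y_t$ \emph{foreign}. All goods together are worth at most $r2^L<M$ to her. Each level of a ladder has only one unit. Hence any $y$ units taken from levels $j$ and above of ladder $t$ have a value to its workers of at least
\begin{equation}\label{eq:ladder}
2^j(2^{\lfloor y\rfloor}-1)\geq 2^j(2^{y-1}-1).
\end{equation}
Let $v_t(B)$ be the utility of a worker of team $t$ for the part of $B$ that consists of $Y_t$ and ladder $t$. On the set of all resources, $v_t$ equals $(2^L-1)-(2^L-2)=1$. Note also that $\gamma\leq1/48$, since $r\geq 2$.

Receiving a prize never lowers net utility. If a redistribution below does not mention the prizes held by $T$, they may go to any member of $S$.

\subsection{Proof of Lemma~\ref{lem:blocked}}

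Suppose that a division $x$ is not blocked. For workers and hub agents, net utility equals utility, so these agents envy nobody. Thus all hub agents have the same utility, say $-d_0$, and both workers of team $t$ have the same utility, say $-d_t$. A worker values a bundle without prizes at least as much as her fan does. Therefore
\begin{equation}\label{eq:fan}
u_{f_t}(x_{f_t})\leq-d_t\qquad\text{if $f_t$ holds no prize.}
\end{equation}
Let $e_t\in[0,L]$ be the number of units of ladder $t$ held by the hub, and let $R_t$ be their value to a worker of team $t$. Put $d_0^+=\max\{d_0,0\}$. Throughout, $c$ and $c'$ are two distinct hub agents.

\medskip\noindent\textbf{Claim 1.} \emph{Every team member has utility at least $-Md_0^+$. Hence she holds at most $d_0^++1$ units of foreign chores.}

\begin{proof}
Suppose that a team member $i$ has $u_i(x_i)<-Md_0^+$. If $c$ holds at most $d_0^+$ units of chores, then $S=\{i\}$, $T=\{c\}$ block. Otherwise take $S=\{i,c\}$ and $T=\{c,c'\}$. Give $d_0^++\varepsilon$ units of chores to $i$ and everything else to $c$. For small $\varepsilon>0$ agent $i$ gains, and $c$ obtains $-2d_0+d_0^++\varepsilon>-d_0$. The second statement follows because the goods of $i$ are worth less than $M$ to her.\qed
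\end{proof}

\noindent\textbf{Claim 2.} \emph{$d_0\geq\gamma$.}

\begin{proof}
Suppose that $d_0<\gamma$. The total utility of the hub then exceeds $-1$, so the hub holds fewer than $qL+1$ units of chores. By Claim~1, each team member holds at most $2$ units of foreign chores. The hub therefore holds at least $K-6q$ units of $Y_0$, and so $\sum_te_t>K-6q-1$.

At most $r<q$ fans hold a prize, and their teams contribute at most $rL$ to this sum. Since $K-rL=L/2$, there is a team $z$ whose fan holds no prize and for which $e_z\geq L/(2q)-7$. Let $W$ be the value, to a worker of team $z$, of the part of ladder $z$ that is not held by $a_z$ or $b_z$. By \eqref{eq:ladder} and \eqref{eq:L},
\[
W\geq R_z\geq 4q(L+6).
\]
At most $qL+1+6(q-1)$ units of $Y_z$ lie outside team $z$. The total utility of the team is thus at most
\[
(2^L-1-W)-(2^L-2)+qL+1+6(q-1)\leq q(L+6)-W\leq-\tfrac34W.
\]
By \eqref{eq:fan}, the fan $f_z$ has utility at most $-W/4<0$. It follows that $d_z\geq0$, for otherwise $S=\{a_z,f_z\}$, $T=\{a_z,b_z\}$ block by giving everything to $a_z$.

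Claim~1 applied to $f_z$ gives $W/4\leq M\gamma=2^L/16$, that is, $2W\leq2^{L-1}$. So the ladder has a level $\ell$ with $2W\leq2^\ell<4W$. By the definition of $W$, the two workers hold at least half of $G_{z,\ell}$. One of them, say $a_z$, holds at least a quarter, which is worth at least $W/2$ to her. As $d_z\geq0$, her chores cost her at least $W/2$.

Take $S=\{c,a_z,f_z\}$ and $T=\{c,c',a_z\}$. From her bundle, $a_z$ passes chores of cost $W/8$ to $f_z$ and $\gamma$ units of $G_{z,\ell}$ to $c$, and she keeps the rest. Agent $c$ also takes $x_c$ and $x_{c'}$. The fan has the same chore costs as $a_z$, so she obtains $-W/8>-W/4$. The worker gains because $\gamma2^\ell<W/8$. Agent $c$ obtains $-2d_0+\gamma>-d_0$. Thus $x$ is blocked, a contradiction.\qed
\end{proof}

\noindent\textbf{Claim 3.} \emph{For every team $t$, $d_t\geq\gamma R_t/(8L)$. In particular, $d_t\geq0$.}

\begin{proof}
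Put $\theta=\gamma/(2L)$ and suppose that $d_t<\theta R_t/4$. The hub has at most four members, so we can choose $c$ whose part of ladder $t$ is worth at least $R_t/4$ to the workers. By Claim~2, $c$ holds at least $\gamma$ units of chores.

Take $S=\{a_t,c,c'\}$ and $T=\{a_t,b_t,c\}$. Agent $c$ passes a fraction $\theta$ of each of her goods from ladder $t$ to $a_t$, passes $3\gamma/4$ units of chores to $c'$, and keeps the rest. Worker $a_t$ also takes both workers' bundles, and she obtains at least $-2d_t+\theta R_t/4>-d_t$. Agent $c$ gains at least $3\gamma/4-\theta L>0$. Agent $c'$ obtains $-3\gamma/4>-d_0$. Thus $x$ is blocked, a contradiction.\qed
\end{proof}

\noindent\textbf{Claim 4.} \emph{Let $i$ be a member of team $t$ who holds no prize. Then she holds no goods from the ladders of other teams, and $v_{t'}(x_i)\leq0$ for every team $t'$, including $t'=t$. If she is a fan, her utility is negative.}

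\begin{proof}
Hub agents have negative utility and do not envy $i$. So $i$ holds a positive amount of some chore, which proves the last statement.

Consider the trade, with $S=T=\{i,c\}$ and small $\varepsilon>0$, in which $i$ passes $2\varepsilon$ units of a ladder good and $\varepsilon$ units of a chore to $c$. Agent $c$ gains. Agent $i$ gains if the good is worthless to her. She also gains if the chore is foreign, since $M>2\cdot2^{L-1}$. As $x$ is not blocked, neither trade is available.

Consequently, if $i$ holds any ladder goods, then she is a worker, all these goods come from ladder $t$, and she holds no foreign chore. In that case $v_t(x_i)=u_i(x_i)=-d_t\leq0$. Finally, $v_{t'}(x_i)\leq0$ is immediate whenever $i$ holds nothing from ladder $t'$.\qed
\end{proof}

\paragraph{The blocking groups.}
Call a team \emph{poor} if its fan holds at most $s-1$ prizes. By \eqref{eq:q}, at least $q-\lfloor r/s\rfloor\geq r+1$ teams are poor. From now on, let $z$ be a poor team with the smallest value of $e_z$.

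Let $P$ be the set of fans other than $f_z$ who have nonnegative utility. By Claim~4 each of them holds a prize, so $|P|\leq r$. At least $3(q-1)-r\geq r$ members of teams other than $z$ hold no prize. Let $Q$ consist of $|P|$ of them, and put
\[
S=\agents\setminus P,\qquad T=\agents\setminus Q.
\]
We call the resources held by $T$ the \emph{pool}. It contains all prizes and everything held by the hub. By Claim~4 it also contains all of ladder $z$, and its $v_t$-value is at least $1$ for every $t$.

Let $\mu_i$ be the amount of $Y_0$ held by a team member $i$. For $t\neq z$, let $j_t$ be the largest integer with $2^{j_t}<2+2d_t$. Then $j_t\geq0$ and $2^{j_t}>d_t$. Divide the pool as follows.
\begin{enumerate}
\item Each team member $i\in T$ with $\mu_i>1$ keeps $\mu_i-1$ units of $Y_0$. Her utility in $x$ is negative, so she belongs to $S$. The hub takes the rest of $Y_0$ in the pool.
\item The fan $f_z$ takes all prizes and all of $Y_z$ in the pool. Workers $a_z$ and $b_z$ take half of $G_{z,0}$ each. The hub takes the other $L-1$ units of ladder $z$.
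\item For $t\neq z$, the hub keeps what it holds in $x$ of the levels below $j_t$ of ladder $t$. Workers $a_t$ and $b_t$ share equally the rest of ladder $t$ in the pool and all of $Y_t$ in the pool.
\end{enumerate}
The hub agents share what the hub receives equally. The whole pool is now divided among $S$, and it remains to check that everybody in $S$ gains.

\paragraph{Team members gain.}
For a team member $i\in S$, let $\nu_i$ be the net utility of her new bundle without its share of $Y_0$.
\begin{itemize}
\item For a worker of a team $t\neq z$, the goods of ladder $t$ kept by the hub have $v_t$-value at most $2^{j_t}-1$. So $2\nu_i\geq2-2^{j_t}>-2d_t$.
\item For a worker of team $z$, $\nu_i=1/2>-d_z$.
\item For $f_z$, we have $\nu_i\geq(r-k)2^L-(2^L-2)>(s-1)2^L\geq u_i(x_i)$, since team $z$ is poor.
\item For any other fan in $S$, $\nu_i=0>u_i(x_i)$ by the definition of $P$.
\end{itemize}
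In all cases $\nu_i>u_i(x_i)$, which settles the agents who keep no $Y_0$. We also have $\nu_i>-2^L$, because the only chore counted in $\nu_i$ is that of her own team. An agent who keeps $\mu_i-1$ units of $Y_0$ therefore has net utility
\[
\nu_i-M(\mu_i-1)>M-2^L-M\mu_i=r2^L-M\mu_i\geq u_i(x_i).
\]

\paragraph{Hub agents gain.}
For $t\neq z$, let $y_t$ be the number of units of ladder $t$ that the hub gives up. They all come from levels $j_t$ and above. By \eqref{eq:ladder} and Claim~3,
\[
2^{j_t}(2^{y_t-1}-1)\leq R_t\leq\frac{8L}{\gamma}\,d_t\leq\frac{8L}{\gamma}\,2^{j_t},
\]
so $y_t\leq\lambda$.

Let $\mu\leq K$ be the amount of $Y_0$ held by the hub in $x$. The old total utility $U$ of the hub satisfies $U\leq\sum_te_t-\mu$, and $U<0$ by Claim~2. The hub now holds at most $\mu+3q$ units of $Y_0$ and no other chore. Since $\lambda>1$, its new total utility satisfies
\[
U'\geq(L-1)+\sum_{t\neq z}(e_t-\lambda)-\mu-3q>(L-C)+\sum_{t\neq z}e_t-\mu.
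\]
If $e_z\leq L-C$, this gives $U'>U$. Otherwise, by the choice of $z$, at least $r$ poor teams $t\neq z$ have $e_t>L-C$. Then \eqref{eq:L} gives
\[
U'>(r+1)(L-C)-K=\frac L2-(r+1)C\geq0>U.
\]
The hub agents have equal utilities both before and after the redistribution, so each of them gains.

Hence $S,T$ block $x$, contrary to our assumption.\qed

\end{document}
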